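# Identifiability of Drifting via a Maximum Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

A Drifting Model trains a generator until a mean-shift field $\mathbf V_{p,q}$ between the data distribution $p$ and the generated distribution $q$ vanishes. The theorem behind this procedure is *identifiability*: $\mathbf V_{p,q}\equiv\mathbf 0$ forces $p=q$. Deng et al. proved it for the Gaussian kernel, and sketched a proof for the Laplacian kernel when $p$ and $q$ are Gaussian. Lee and Chun removed that restriction using DiPerna–Lions renormalization. In this paper, we give a short calculus proof for both kernels, in every dimension and for arbitrary probability measures. Its main step examines one auxiliary function at the point where its absolute value is largest.

## 1 Introduction

Drifting Models [1] move generated samples along a field that attracts them to the data and repels them from each other. The field is anti-symmetric in $p$ and $q$, so it vanishes when $p=q$. The mathematical content lies in the converse: can the drift vanish everywhere while the distributions differ?

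Deng et al. [1, Appendix D.1] rule this out in two cases. Their Proposition D.1 covers the Gaussian kernel. Their Proposition D.2 covers the Laplacian kernel, which their experiments use, but only for Gaussian $p$ and $q$. For other distributions they give an argument that rests on a non-degeneracy assumption, and they leave an unconditional proof open.

Lee and Chun [2] supplied that proof, and theirs is the only earlier one we know. They turn zero drift into a continuity equation with a Sobolev velocity field, renormalize it by the DiPerna–Lions theorem [3], and deduce a conservation law that only the zero solution can satisfy.

In this paper, we replace the transport theory by the fact that *a gradient vanishes at an extremum*. We define a function $g$ that measures the mismatch between $p$ and $q$ and tends to zero at infinity. Zero drift forces $g$ to vanish at its own extrema, and hence everywhere. The two kernel-smoothed densities are then proportional, and a Fourier transform gives $p=q$.

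The theorem is known, and our contribution is the proof. It covers both propositions of [1] and the general Laplacian case together, with no assumptions on densities, supports, or moments. It uses no result from [1] or [2].

## 2 Related Work

**Gaussian Kernels.** For the Gaussian kernel, mean shift is a multiple of the score of the smoothed density, by Tweedie's formula [4]. Identifiability follows in a few lines [1, 5], and zero drift on a nonempty open set already suffices [6]. For this kernel our argument reduces to essentially that of [1]. The simplification concerns the Laplacian kernel, where the score identity fails.

**Companion Kernels.** The numerator of the mean-shift vector is the gradient of a convolution with a second kernel. Franz et al. [7] call it the *sharp* kernel, and Lee and Chun [2] call it the *companion*. Lee and Chun also use an elliptic identity linking the two kernels. We take both identities from these works and verify them in Sec. 3.2. Our argument departs from theirs in Sec. 3.3.

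**Modified Fields.** One can also obtain identifiability by changing the normalization [7, 8] or the displacement vector [9]. In contrast, we keep the mean-shift field of [1].

**Maximum Principles.** Evaluating a first-order equation at an extremum is a classical route to uniqueness, for example for Hamilton–Jacobi equations [10]. What is new here is the function to which it applies. We build that function from the weight $Z_p/(Z_p+Z_q)$, familiar as the optimal GAN discriminator [11] between two densities.

## 3 Identifiability for Mean-Shift Drifting

We state the theorem, rewrite the field using potentials, and then give the extremum argument.

### 3.1 The Drifting Field

Let $d\ge1$ and $\sigma,\tau>0$. Consider either of the following kernels on $\mathbb R^d$:

$$
k(z)=e^{-\|z\|^2/2\sigma^2}\quad\text{(Gaussian)},\qquad\qquad k(z)=e^{-\|z\|/\tau}\quad\text{(Laplacian)}.
$$

For a Borel probability measure $p$, define the normalizer and the mean-shift vector by

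$$
Z_p(x)=\int k(x-y)\,p(dy),\qquad
\mathbf M_p(x)=\frac1{Z_p(x)}\int k(x-y)\,(y-x)\,p(dy).
$$

The integrands are bounded and continuous, and $k>0$. Thus $Z_p>0$, and both $Z_p$ and $\mathbf M_p$ are continuous. The drifting field is $\mathbf V_{p,q}=\mathbf M_p-\mathbf M_q$.

**Theorem 3.1 (Identifiability).** *Let $k$ be the Gaussian or the Laplacian kernel, and let $p,q$ be Borel probability measures on $\mathbb R^d$. Then $\mathbf V_{p,q}(x)=\mathbf 0$ for all $x$ if and only if $p=q$.*

The "if" direction holds by definition. The rest of this section proves the other direction.

### 3.2 Potentials for the Field

Each kernel has a positive companion $h$ satisfying

$$
\nabla h(z)=-z\,k(z),\qquad h-\lambda\Delta h=c\,k \tag{1}
$$

for constants $\lambda\ge0$ and $c>0$.

**Gaussian kernel.** Take $h=\sigma^2k$, $\lambda=0$, and $c=\sigma^2$.

**Laplacian kernel.** Take $h(z)=\tau(\tau+\|z\|)\,k(z)$. For $z\neq0$, differentiation gives

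$$
\nabla h(z)=-z\,k(z),\qquad \nabla^2h(z)=\Big(\frac{zz^\top}{\tau\|z\|}-I\Big)k(z).
$$

Both expressions extend continuously to $z=0$, so $h\in C^2(\mathbb R^d)$. Taking the trace gives $\Delta h=(\|z\|/\tau-d)\,k$. Hence (1) holds with $\lambda=\tau^2$ and $c=(d+1)\tau^2$.

In both cases, $h$ tends to zero at infinity and has bounded continuous derivatives up to order two. By dominated convergence, the potential $h*p$ is a positive $C^2$ function that tends to zero at infinity, and we may differentiate it under the integral. Eq. (1) becomes

$$
\nabla(h*p)=Z_p\,\mathbf M_p,\qquad (1-\lambda\Delta)(h*p)=c\,Z_p. \tag{2}
$$

The same holds for $q$.

### 3.3 The Maximum Principle

*Proof of Theorem 3.1.* Suppose $\mathbf M_p=\mathbf M_q$, and set

$$
u=h*p,\qquad s=h*(p+q),\qquad w=\frac{Z_p}{Z_p+Z_q},\qquad g=u-ws.
$$

The first identity in (2), with $\mathbf M_p=\mathbf M_q$, gives

$$
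\nabla u=w\,\nabla s. \tag{3}
$$

The second gives $u-\lambda\Delta u=w\,(s-\lambda\Delta s)$, that is,

$$
g=\lambda\,(\Delta u-w\,\Delta s). \tag{4}
$$

**The function $g$ vanishes.** Both $u$ and $ws$ lie between $0$ and $s$, so the continuous function $g$ tends to zero at infinity. Hence $|g|$ attains its maximum at some point $x_0$, which is a maximum or a minimum of $g$. We claim that $\Delta u=w\,\Delta s$ at $x_0$.

- *Suppose $\nabla s(x_0)\neq0$.* By (3), $w=\nabla u\cdot\nabla s/\|\nabla s\|^2$ is $C^1$ near $x_0$, and there $\nabla g=-s\,\nabla w$. Since $x_0$ is an extremum of $g$ and $s>0$, we get $\nabla w(x_0)=0$. The divergence of (3) then gives $\Delta u-w\,\Delta s=\nabla w\cdot\nabla s=0$ at $x_0$.

- *Suppose $\nabla s(x_0)=0$.* By (3), also $\nabla u(x_0)=0$. Evaluate $\partial_iu=w\,\partial_is$ at $x_0+te_i$, divide by $t$, and let $t\to0$. Since $w$ is continuous, $\partial_i^2u=w\,\partial_i^2s$ at $x_0$. Now sum over $i$.

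By (4), the claim gives $g(x_0)=0$. Therefore $g\equiv0$.

**The distributions match.** Now $w=u/s$ is differentiable everywhere, and (3) gives $\nabla w=(\nabla u-w\nabla s)/s=0$. So $w$ is constant, which means that $k*p=a\,(k*q)$ for some constant $a>0$.

The Fourier transform $\hat k(\xi)=\int e^{-i\xi\cdot z}k(z)\,dz$ has no zeros: it is a positive multiple of $e^{-\sigma^2\|\xi\|^2/2}$ or of $(1+\tau^2\|\xi\|^2)^{-(d+1)/2}$, respectively [12, Ch. I, §1]. Hence $\hat p=a\,\hat q$, and evaluating at $\xi=0$ gives $a=1$. Characteristic functions determine probability measures, so $p=q$. $\square$

**Intuition.** Wherever $w$ is differentiable, the computation above says

$$
g=-\lambda\,\nabla\log s\cdot\nabla g .
$$

A function satisfying this equation is zero at each of its critical points. The proof has two cases only because the Laplacian kernel has a corner, so $w$ is not known in advance to be differentiable. For the Gaussian kernel, $\lambda=0$ and (4) gives $g\equiv0$ at once.

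## 4 Relation to the Transport Proof

Our function $g$ is closely related to the unknown used by Lee and Chun. Indeed,

$$
g=\frac{N}{Z_p+Z_q},\qquad N=(h*p)\,Z_q-(h*q)\,Z_p,
$$

and they work with a constant multiple of $N$. Writing $\mathbf M$ for the common mean-shift vector, they show that

$$
cN+\lambda\,\nabla\cdot(N\mathbf M)=0
$$

in the sense of distributions. Even for smooth data, this equation gives only $(c+\lambda\nabla\cdot\mathbf M)\,N=0$ at an extremum of $N$, and the first factor is not known to be nonzero. Their proof that $N=0$ instead takes four steps [2, §3.1]:

1. Verify that $\mathbf M\in W^{1,1}_{\rm loc}$, $N\in L^1\cap L^\infty$, and $N\mathbf M\in L^1$.
2. Multiply $N$ by an exponential in an auxiliary time variable, to obtain a solution of a continuity equation.
3. Apply DiPerna–Lions renormalization and a limiting argument, to show that the absolute value is also a solution.
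4. Prove conservation of its mass using cutoffs, and compare with the exponential growth.

Dividing by $Z_p+Z_q$ removes the term $\nabla\cdot\mathbf M$ and preserves decay at infinity. The two cases in Sec. 3.3 then replace all four steps. The companion identities and the final Fourier step are common to both proofs.

No generality is lost. Appendix A.1 shows that the same argument covers the whole companion-elliptic class of [2], including products of such kernels.

## 5 Discussion and Conclusion

We have shown that identifiability of mean-shift drifting follows from a computation at a single extremum. The theorem applies directly to the population loss $\mathbb E_{x\sim q}\|\mathbf V_{p,q}(x)\|^2$ when $q$ has full support, as assumed in [1]. In that case, zero loss and continuity give $\mathbf V_{p,q}\equiv\mathbf 0$, and hence $p=q$.

Some condition on the support is needed for this last statement. For $b\ne0$, the pair $q=\delta_0$ and $p=\frac12(\delta_b+\delta_{-b})$ has zero loss; see also [8].

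Our result concerns the exact population field at one bandwidth. We make no claim about mini-batch estimates, approximately zero drift, or sums of fields over several temperatures.

## References

[1] M. Deng, H. Li, T. Li, Y. Du, and K. He. Generative modeling via drifting. arXiv:2602.04770, 2026. Numbering follows the NeurIPS 2026 version.

[2] H. G. Lee and H. Chun. Identifiability and stability of generative drifting in the companion-elliptic kernel family. arXiv:2604.24196, 2026.

[3] R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Inventiones Mathematicae*, 98:511–547, 1989.

[4] B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106:1602–1614, 2011.

[5] C.-H. Lai, B. Nguyen, N. Murata, Y. Takida, T. Uesaka, Y. Mitsufuji, S. Ermon, and M. Tao. A unified view of score-based and drifting models. arXiv:2603.07514, 2026.

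[6] A. Kazanskii, T. Petrova, A. Ustyuzhanin, K. Bagrianskii, A. Puzikov, and R. State. Friction-augmented drifting models for resource-efficient domain translation. arXiv:2604.18194, 2026.

[7] L. T. Franz, S. Hoffmann, T. Weiland, B. Schölkopf, and G. Martius. Drifting fields are not conservative. arXiv:2604.06333, 2026.

[8] P. He, O. Khangaonkar, H. Pirsiavash, Y. Bai, and S. Kolouri. Sinkhorn-drifting generative models. arXiv:2603.12366, 2026.

[9] M. Esteban-Casadevall, J. Carrasco-Pollo, M. Welling, J.-W. van de Meent, E. J. Bekkers, and F. Eijkelboom. Kernel-gradient drifting models. arXiv:2605.10727, 2026.

[10] M. G. Crandall and P.-L. Lions. Viscosity solutions of Hamilton–Jacobi equations. *Transactions of the American Mathematical Society*, 277:1–42, 1983.

[11] I. Goodfellow et al. Generative adversarial nets. In *NeurIPS*, 2014.

[12] E. M. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press, 1971.

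## A Additional Derivations

The proof of Theorem 3.1 does not depend on this appendix.

### A.1 Other Kernels

**Companion-elliptic kernels.** Let $k$ be positive, bounded, continuous, and integrable. Suppose (1) holds for a positive $h\in C^2$ that tends to zero at infinity, has bounded first and second derivatives, and satisfies $h,\nabla h\in L^1$. After rescaling the companion, every kernel in the class of [2] meets these conditions. That class includes the Matérn kernels. We do not use its further assumption $k\in W^{1,1}$.

The proof of Theorem 3.1 applies unchanged once we know that $\hat k$ has no zeros. We check this as in [2]. Since $zk=-\nabla h$ is integrable, $\hat k$ is $C^1$. Transforming (1) gives $\nabla\hat k=-\xi\,\hat h$ and $(1+\lambda\|\xi\|^2)\,\hat h=c\,\hat k$, so

$$
\nabla\hat k(\xi)=-\frac{c\,\xi}{1+\lambda\|\xi\|^2}\,\hat k(\xi).
$$

Along each ray from the origin, this is a scalar homogeneous linear ODE with initial value $\hat k(0)=\int k>0$. Its solution never vanishes.

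**Products.** Blockwise products, also treated in [2], need one more observation. Let $k(z)=\prod_jk_j(z_j)$, where the $z_j$ are blocks of coordinates and each $k_j$ is as above. Fix all blocks of $x$ except $x_j$, and define the nonzero finite measure

$$
p_j(A)=\int\mathbf 1_A(y_j)\prod_{i\ne j}k_i(x_i-y_i)\,p(dy).
$$

Define $q_j$ likewise. Then $Z_p=k_j*p_j$ and $Z_q=k_j*q_j$ as functions of $x_j$, and the $j$-th block of $\mathbf V_{p,q}$ is the drifting field of $(p_j,q_j)$ under $k_j$.

Our proof that $w$ is constant never uses that the total masses equal one. So if $\mathbf V_{p,q}\equiv\mathbf 0$, then $w$ is constant in each block, and hence constant. Since $\hat k=\prod_j\hat k_j$ has no zeros, $p=q$ follows as before.

### A.2 A Direct Proof for Gaussian Distributions

Proposition D.2 of [1], taken alone, has an even shorter proof. We keep the idea of Deng et al. of sending $x$ to infinity along a ray, and replace their appeal to Laplace's method by dominated convergence.

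Let $k$ be Laplacian, let $p=\mathcal N(\mu_p,\Sigma_p)$ and $q=\mathcal N(\mu_q,\Sigma_q)$, and fix a unit vector $v$. As $r\to\infty$, the weight $e^{r/\tau}k(rv-y)$ tends to $e^{v\cdot y/\tau}$. By the triangle inequality, it is at most $e^{\|y\|/\tau}$. Dominated convergence and the Gaussian moment generating function give

$$
rv+\mathbf M_p(rv)\;\longrightarrow\;
\frac{\int y\,e^{v\cdot y/\tau}\,p(dy)}{\int e^{v\cdot y/\tau}\,p(dy)}
=\mu_p+\Sigma_pv/\tau ,
$$

and likewise for $q$. Zero drift therefore implies $\mu_p+\Sigma_pv/\tau=\mu_q+\Sigma_qv/\tau$ for every unit $v$. Adding the equations for $v$ and $-v$ gives $\mu_p=\mu_q$, and then $\Sigma_p=\Sigma_q$. $\square$
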